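# On the Limits of Planning under Epistemic Uncertainty: A Classification of Risk Measures for MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the risk measures that allow for simple policies in Markov Decision Processes (MDPs) whose transition probabilities are drawn once from independent priors. We consider all law-invariant, monotone, non-expansive and normalized risk measures, with no further continuity assumption. Optimal stationary policies exist for every initial distribution if and only if the risk measure has the form $\max\{\operatorname{ess\,inf},\,g(\operatorname{ess\,sup})\}$. For every other risk measure, near-optimal policies need a number of memory bits linear in the number of states, and the optimal value is NP-hard to approximate within a constant and PSPACE-hard to approximate within an inverse polynomial. This holds even for an average of the worst and best cases in an interval MDP. We also show that history-dependent policies optimal for all initial distributions at once exist for exactly three risk measures: the essential infimum, the expectation and the essential supremum. These results determine what can be gained by relaxing either requirement in the impossibility theorem of Benyamine et al. (2026).

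## 1 Introduction

In this paper, we ask which attitudes toward model uncertainty are compatible with efficient planning. In an *ambiguity-averse MDP* [3], the transition kernel is drawn once from a prior, and a policy is scored by a risk measure of its random expected return. The essential infimum gives robust MDPs [12, 15, 20], which are tractable under independence across state-action pairs but are often too conservative. Other choices give Bayesian planning [6], multi-model MDPs [18] and percentile optimization [5].

Benyamine, Grand-Clément, Petrik, Jordan and Durmus showed that only the essential infimum and supremum satisfy Bellman equations in this model [3]. Under a one-sided continuity assumption, they also showed that only these two guarantee a stationary policy that is *uniformly* optimal, that is, optimal for all initial distributions [4]. These theorems do not exclude a usable intermediate criterion. For example, the Conditional Value-at-Risk (CVaR) of the trajectory reward in a known MDP can be optimized after adding a single variable to the state [1]. Accordingly, [4] asks for criteria whose optimal policies depend on the initial distribution, or on a few statistics of the history, or are uniformly optimal without being stationary.

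We answer these questions for ambiguity-averse MDPs. Our contributions are the following.

1) For *stationary and bounded-memory policies*, we prove a zero-or-linear law. Risk measures of the form $\max\{\operatorname{ess\,inf},g(\operatorname{ess\,sup})\}$, which we call *extremal*, need no memory. All others need $\Omega(n)$ bits on instances with $O(n)$ states, even for approximate optimality. Up to a logarithmic factor, this is the cost of recording the count of every uncertain transition.

2) For *computation*, the boundary is the same. Extremal risk measures reduce to two dynamic programs. For each other risk measure, approximating the optimal value is NP-hard at constant accuracy and PSPACE-hard at inverse-polynomial accuracy.

3) For *uniformly optimal history-dependent policies*, the expectation is the only risk measure that joins the essential infimum and supremum.

Earlier hardness results treat particular criteria, and most rely on dependence between the transitions of different states. Ours use independent priors and identify the tractable class exactly. Section 5 gives a detailed comparison.

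**Notation.** We write $L_c^\infty$ for the bounded real random variables whose support is an interval, $\leqslant_{st}$ for the usual stochastic order, and $[n]=\{1,\dots,n\}$. The horizon of a discount factor $\gamma$ is $H=1/(1-\gamma)$.

## 2 Preliminaries on Ambiguity-Averse MDPs

An *instance* is a tuple $\mathsf M=(\mathcal S,\mathcal A,\nu,r,\gamma,\mu)$ with finite state and action sets, rewards $r$, discount factor $\gamma\in[0,1)$ and initial distribution $\mu$. The kernel $\tilde P\sim\nu$ is drawn once and is not revealed. Throughout, the rows $\tilde P_{sa}$ are independent and have convex supports. This is the sa-product structure of [4].

Let $\Pi_{\mathsf H}$ be the set of randomized history-dependent policies, and let $V^{\pi,P}(s)$ be the expected discounted reward from $s$ under the kernel $P$. The *return* of $\pi$ is $\mu^\top V^{\pi,\tilde P}$. It belongs to $L_c^\infty$ because it is continuous in the kernel. We set
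$$\operatorname{val}(\mathsf M)=\sup_{\pi\in\Pi_{\mathsf H}}\rho\big(\mu^\top V^{\pi,\tilde P}\big).$$
A policy is *uniformly optimal* if it attains this supremum for every $\mu$.

**Definition 2.1.** A risk measure $\rho:L_c^\infty\to\mathbb R$ is *regular* if it is law-invariant, monotone, non-expansive for $\|\cdot\|_\infty$, and normalized ($\rho(c)=c$ for constants $c$).

These are the assumptions of Theorem 4.9 in [4], without left- or right-continuity at constants. They cover the expectation, VaR, CVaR, the entropic risk measures, and every law-invariant, monotone, translation-invariant $\rho$ with $\rho(0)=0$. By quantile coupling, a regular $\rho$ satisfies, for $\delta\geqslant 0$,
$$\tilde X\leqslant_{st}\tilde Y+\delta\quad\Longrightarrow\quad\rho(\tilde X)\leqslant\rho(\tilde Y)+\delta. \tag{1}$$

**Definition 2.2.** A *$b$-bit policy* maintains a memory $z_t\in\{0,1\}^b$. It draws $z_0$ given $s_0$, draws $a_t$ given $(t,s_t,z_t)$, and draws $z_{t+1}$ given $(t,z_t,s_t,a_t,s_{t+1})$. For $b=\infty$ we allow all of $\Pi_{\mathsf H}$.

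The clock, randomness and computation are free in this definition. In particular, Markovian policies use zero bits.

**Definition 2.3.** A *coin* with parameter $p$ is a state with one action, which leads to a dedicated *outcome state* $o=1$ with probability $p$ and to a dedicated outcome state $o=0$ otherwise. An instance is *binary* if its data are rational and its only uncertain rows are coins, each with a Beta prior or a uniform prior on an interval. It is *$C$-bounded* if $|V^{\pi,P}(s)|\leqslant C$ for all $\pi$, all $s$ and all $P$ in the support of $\nu$.

To *stop* means to enter an absorbing state with zero reward. We let the available actions depend on the state. This is harmless: a missing action can be made to stop with a reward below every value, and monotonicity makes it useless.

## 3 Stationary and Bounded-Memory Policies

We first let the policy depend on the initial distribution.

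**Definition 3.1.** A regular $\rho$ is *range-based* if $\rho(\tilde X)$ depends only on the support of $\tilde X$. It is *extremal* if there is a non-decreasing $g:\mathbb R\to[-\infty,\infty)$ such that
$$\rho(\tilde X)=\max\{\operatorname{ess\,inf}\tilde X,\ g(\operatorname{ess\,sup}\tilde X)\}\qquad\text{for all }\tilde X\in L_c^\infty .$$

For example, $\max\{\operatorname{ess\,inf},\operatorname{ess\,sup}-c\}$ is extremal for each $c\in[0,\infty]$. The Hurwicz criterion $\alpha\operatorname{ess\,inf}+(1-\alpha)\operatorname{ess\,sup}$ with $0<\alpha<1$ [11] is range-based but not extremal.

**Theorem 3.2.** *Let $\rho$ be regular.*

*(i) If $\rho$ is extremal, every instance has an optimal stationary deterministic policy. Moreover, $\operatorname{val}(\mathsf M)=\rho(\mathrm{Unif}[v^-,v^+])$, where $v^-$ and $v^+$ are the optimal robust and optimistic values.*

*(ii) If $\rho$ is not extremal, there are $c,C>0$ with the following property. For every $n\geqslant1$, there is a $C$-bounded binary instance with at most $Cn$ states and $H=1000n$ in which every policy with at most $n/100$ bits is suboptimal by at least $c/n^2$. If $\rho$ is not range-based, the loss is at least $c$.*

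Hence optimal stationary policies exist in all instances if and only if $\rho$ is extremal. Part (ii) also rules out compact state augmentation: if each statistic is stored with $O(\log n)$ bits, then $\Omega(n/\log n)$ statistics are needed. The classical sufficiency of transition counts shows that the memory bound is tight up to a logarithm.

**Proposition 3.3.** *Let $\rho$ be regular and $0<\varepsilon<C$. A $C$-bounded instance with $d$ uncertain transition probabilities has an $\varepsilon$-optimal policy with $\lceil d\log_2(T+1)\rceil$ bits, where $T=\lceil H\ln(4C/\varepsilon)\rceil$.*

A large memory does not by itself preclude efficient algorithms, as index policies for bandits illustrate. Our next theorem shows that the computational boundary is nevertheless the same. In the extremal case, value iteration approximates $v^-$ and $v^+$ on binary instances in time polynomial in the input size, $H$ and $\log(1/\varepsilon)$. One evaluation of $\rho$ then gives the value.

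**Theorem 3.4.** *Let $\rho$ be regular and not extremal. There are $c,C>0$ such that, on $C$-bounded binary instances with $H$ written in unary, and under polynomial-time Turing reductions:*

*(i) approximating $\operatorname{val}(\mathsf M)$ within the additive constant $c$ is NP-hard;*

*(ii) approximating $\operatorname{val}(\mathsf M)$ within $\varepsilon$, with $1/\varepsilon$ given in unary, is PSPACE-hard.*

Here $\rho$ is fixed and need not be computable. For the Hurwicz criterion the prior matters only through its support, so the theorem applies to interval MDPs [9]. Their worst-case and best-case problems are both easy, yet every strict mixture of the two objectives is PSPACE-hard.

**Ideas of the proofs.** Appendix A shows that every non-extremal $\rho$ can simulate one of two reference problems, and Appendix B proves the lower bounds for those problems.

Suppose first that $\rho$ is not range-based. Averaging independent copies of an MDP concentrates the return near its mean. This alone is insufficient, because $\rho$ may react strongly to events of tiny probability. We therefore add explicit upper and lower tails that dominate all concentration errors in the stochastic order. Along a suitable path of such distributions $\rho$ must increase somewhere, and at that point it detects the Bayesian value.

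The range-based case needs a different idea, since the adversary has a convex rectangular set and no prior can be exploited. We use the best case to constrain the decision maker in the worst case. The process is sometimes sent to an *audit*, where the policy must take a prescribed action or lose part of a best-case prize. The audits charge the adversary a concave penalty that couples different coins. The policy then faces a non-convex, non-rectangular robust MDP, although the actual uncertainty set is a box.

## 4 Uniformly Optimal History-Dependent Policies

We now keep uniform optimality and allow arbitrary memory.

**Theorem 4.1.** *For a regular $\rho$, the following are equivalent:*

*(i) Every instance has a uniformly optimal policy in $\Pi_{\mathsf H}$.*

*(ii) $\rho\in\{\operatorname{ess\,inf},\mathbb E,\operatorname{ess\,sup}\}$.*

The same three risk measures are those with Bellman equations when the kernel is *resampled* at every period [3, Theorem 4.4]. In Theorem 4.1 the kernel is static and no recursion is assumed.

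The proof is in Appendix C. A decision taken at one initial state must remain optimal however much mass $\mu$ puts elsewhere. Differentiating this condition shows that $\rho$ is positively homogeneous and additive over independent variables. As in [3], the representation theorem of [14] then makes $\rho$ a mixture of the three candidates. Two small instances exclude all proper mixtures.

The expectation is not extremal. Combining Theorems 3.2 and 4.1 therefore removes the continuity assumption from Theorem 4.9 in [4].

**Corollary 4.2.** *A regular $\rho$ guarantees uniformly optimal stationary policies if and only if $\rho\in\{\operatorname{ess\,inf},\operatorname{ess\,sup}\}$.*

## 5 Discussion

Table 1: The classification of regular risk measures. A check mark means existence in every instance. The last two columns give worst-case requirements.

| Risk measure | Stationary and uniformly optimal | Stationary, for each $\mu$ | Uniformly optimal in $\Pi_{\mathsf H}$ | Memory | Approximating the value |
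|---|---|---|---|---|---|
| ess inf, ess sup | ✓ | ✓ | ✓ | none | one dynamic program |
| other extremal | × | ✓ | × | none | two dynamic programs |
| expectation | × | × | ✓ | $\Omega(n)$ bits | PSPACE-hard |
| all others | × | × | × | $\Omega(n)$ bits | PSPACE-hard |

**Connection to earlier hardness results.** With dependence across states, robust policy evaluation is NP-hard [20] and robust policy existence is undecidable [19]. Multi-model planning and percentile optimization are also hard for general priors [5, 18]. With independent uncertainty, the closest results we know are the PSPACE-hardness of the stochastic Canadian traveler problem, which is an exact Bayesian planning problem [8], and the NP- and coNP-hardness of minimax regret [7]. Regret is not a function of the law of the return, so it lies outside our class. Lower bounds for families of law-invariant risk measures appear in [13], where the risk measure is applied to the trajectory reward.

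**Other priors.** The negative results hold for every class of priors that contains ours. The existence results extend to s-product priors, with randomized stationary policies, by [20]. The existence columns of Table 1 are thus the same under both product structures of [4].

**Limitations.** The memory and PSPACE lower bounds use horizons that grow polynomially with the instance. For risk measures that are not range-based, our instances use cycles and Beta priors with small parameters. Restricted instances can be easier: the expectation, for example, is tractable in acyclic MDPs with independent priors. For range-based risk measures, we do not know whether linear memory is needed at constant accuracy. We do not treat criteria that fail law-invariance or monotonicity.

## 6 Conclusion

Among regular risk measures, memoryless optimality, sublinear memory and tractability (unless P = PSPACE) can hold in general only for the extremal family. Its members choose between the fully robust and the fully optimistic policy. Uniform optimality with unrestricted memory adds only the expectation. A tractable compromise between pessimism and optimism must therefore restrict the instances or leave the class of regular risk measures.

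## A Two Simulation Results

### A.1 Reference problems

A *coin MDP* $\mathsf G$ has one initial state, an integer horizon $H\geqslant2$, and $n$ coins with parameters $p\in[0,1]^n$. Its other data are known and rational. Rewards are non-negative, vanish at coin states, and satisfy $V^{\pi,p}(s)\leqslant1$ for all $\pi,p,s$. Its return $R(\pi,p)$ satisfies
$$|R(\pi,p)-R(\pi,p')|\leqslant H\|p-p'\|_\infty. \tag{2}$$
Indeed, use $p$ before time $t$ and $p'$ from then on. Increasing $t$ by one changes the return by at most $\gamma^t\|p-p'\|_\infty$, because continuation values lie in $[0,1]$.

A *literal* is one of the functions $p_i$ or $1-p_i$. A *penalty* is a function
$$\Phi(p)=\frac1m\sum_{j=1}^m\min\{A_j(p),\theta_j\},$$
where each $A_j$ is the average of a list of literals and $\theta_j\in[0,1]$ is rational. The *Bayesian score* and the *worst-case score* of a policy are
$$B(\pi)=2^{-n}\sum_{p\in\{0,1\}^n}R(\pi,p),\qquad W(\pi)=\min_{p\in[0,1]^n}\{R(\pi,p)+\Phi(p)\}.$$

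**Definition A.1.** Let $v$ and $\Delta\in(0,1]$ be rational. An instance $\mathsf M$ *simulates* a score at $(v,\Delta)$ with *margin* $\varepsilon$ if there is a threshold $\tau$ such that:

(a) If some policy of $\mathsf G$ scores at least $v+\Delta$, then $\operatorname{val}(\mathsf M)\geqslant\tau+\varepsilon$.

(b) For each $b\in\mathbb N\cup\{\infty\}$, if all $b$-bit policies of $\mathsf G$ score at most $v-\Delta$, then all $b$-bit policies of $\mathsf M$ have objective at most $\tau$.

The simulation is *effective* if $\mathsf M$ can be built, and $\tau$ estimated within $\varepsilon/10$, in time polynomial in the input size, $H$ and $1/\Delta$. The procedure may query the values of $C$-bounded binary instances at accuracy $\varepsilon/100$.

Below, $c,C>0$ depend only on $\rho$, and $\mathsf M$ has the same discount factor as $\mathsf G$.

### A.2 Risk measures that are not range-based

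**Proposition A.2.** *Let $\rho$ be regular and not range-based, and let $v\in[0,1]$. A $C$-bounded binary instance effectively simulates $B$ at $(v,\Delta)$ with margin at least $c\Delta$. It has at most $C\Delta^{-4}$ times as many states as $\mathsf G$.*

*Proof.* **Step 1: normalization.** Choose $\tilde X,\tilde Y$ with the same support $[a,a']$ and $\rho(\tilde X)>\rho(\tilde Y)$. By non-expansiveness we may take $a<a'$ rational. Replace $\rho$ by $\tilde Z\mapsto(\rho(a+(a'-a)\tilde Z)-a)/(a'-a)$. This is undone by the change of rewards $r\mapsto(1-\gamma)a+(a'-a)r$, so we may assume that the support is $[0,1]$. Fix positive rationals $\kappa,\theta$ with
$$\rho(\tilde X)-\rho(\tilde Y)\geqslant5\kappa,\qquad 2\theta\leqslant\min\{\mathbb P(\tilde X\leqslant\kappa),\ \mathbb P(\tilde Y\geqslant1-\kappa)\}.$$
Set
$$N=\lceil1/(\kappa\Delta)\rceil,\qquad h=\frac{1-2\kappa}{2N}\leqslant\kappa\Delta,\qquad\delta=\min\Big\{\frac{\theta h}2,\frac{\kappa}{16N}\Big\}.$$

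**Step 2: a comparison principle.** For $w,u\in[0,1]$, let $L(w,u)$ be the law that is Bernoulli$(w)$ with probability $\theta$ and the constant $u$ otherwise. For $x\in[0,1)$, its mass above $x$ is $\theta w+(1-\theta)\mathbb 1\{u>x\}$. Call a variable *close* to a law if the two can be coupled to differ by at most $\delta$ with probability at least $1-\delta$.

Let $\tilde Z,\tilde Z'\in L_c^\infty$ take values in $[0,1]$ and be close to $L(w,u)$ and $L(w+h,u')$ respectively, with $u\leqslant u'$. Then
$$\rho(\tilde Z)\leqslant\rho(\tilde Z')+2\delta. \tag{3}$$
To see this, use $\theta h\geqslant2\delta$ to get, for $x\in[0,1)$,
$$\mathbb P(\tilde Z>x+\delta)\leqslant\theta w+(1-\theta)\mathbb 1\{u>x\}+\delta\leqslant\theta(w+h)+(1-\theta)\mathbb 1\{u'>x\}-\delta\leqslant\mathbb P(\tilde Z'>x-\delta).$$
The outer inequality is trivial for other $x$. Now apply (1).

**Step 3: the instances.** Write $\mathrm{Be}(w)$ for the law $\mathrm{Beta}(\eta w,\eta(1-w))$, where $\eta=\delta^2/(4+2Hn)$. Let $k=\lceil4\delta^{-4}\rceil$. For $u\in[\kappa,1-\kappa]$, the instance $\mathsf M(u)$ starts at a coin $\xi\sim\mathrm{Be}(\theta)$.

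- Outcome 1 leads to a coin $\zeta\sim\mathrm{Be}(1-u)$, whose outcome $o$ pays $\gamma^{-3}o$ and stops.
- Outcome 0 pays $\gamma^{-1}(u-\kappa v)$ and enters one of $k$ copies of $\mathsf G$, chosen uniformly. Rewards in the copies are multiplied by $\kappa\gamma^{-2}$, and all their coins are independent with law $\mathrm{Be}(1/2)$.

A $b$-bit policy induces $b$-bit policies $\pi_1,\dots,\pi_k$ in the copies. If $p^l$ denotes the parameters of copy $l$, its return is
$$\xi\zeta+(1-\xi)\Big(u+\kappa\Big(\frac1k\sum_{l=1}^kR(\pi_l,p^l)-v\Big)\Big)\in[0,1]. \tag{4}$$

If $x\sim\mathrm{Be}(w)$ and $\hat x$ is Bernoulli$(x)$ given $x$, then $\hat x$ is Bernoulli$(w)$ and $\mathbb E|x-\hat x|=2\mathbb E[x(1-x)]\leqslant\eta$. Round all coin parameters independently in this way. By (2), this changes (4) by at most $(2+Hn)\eta=\delta^2/2$ in $L^1$.

The $k$ rounded returns are independent with means $B(\pi_l)$. Replacing their average by its mean $\bar B$ costs at most $k^{-1/2}\leqslant\delta^2/2$ in $L^1$. By Markov's inequality, (4) is close to $L(1-u,\ u+\kappa(\bar B-v))$.

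Let $K(u)=\rho(\xi\zeta+(1-\xi)u)$. This is the value of a two-coin instance whose return is close to $L(1-u,u)$.

**Step 4: choice of $u$.** The variable defining $K(1-\kappa)$ is non-negative, and it is at least $1-2\kappa$ with probability at least $1-2\theta$. After adding $2\kappa$, it stochastically dominates $\tilde X$. Hence $K(1-\kappa)\geqslant\rho(\tilde X)-2\kappa$. Symmetrically, $K(\kappa)\leqslant\rho(\tilde Y)+2\kappa$.

So $K$ increases by at least $\kappa/N$ across one of the $N$ intervals of length $2h$ that partition $[\kappa,1-\kappa]$. Queries at their endpoints find a midpoint $u$ with
$$K(u+h)-K(u-h)\geqslant\kappa/(2N).$$
Take $\mathsf M=\mathsf M(u)$.

If $B(\pi)\geqslant v+\Delta$, use $\pi$ in every copy. The return is close to $L(1-u,u')$ with $u'\geqslant u+h$, so (3) gives $\operatorname{val}(\mathsf M)\geqslant K(u+h)-2\delta$.

If all $b$-bit policies score at most $v-\Delta$, every $b$-bit return is close to some $L(1-u,u')$ with $u'\leqslant u-h$. By (3), its objective is at most $\tau:=K(u-h)+2\delta$. The margin is at least $\kappa/(2N)-4\delta\geqslant\kappa/(4N)$. □

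### A.3 Range-based risk measures

**Proposition A.3.** *Let $\rho$ be regular, range-based and not extremal, and let $v\in[0,2]$. A $C$-bounded binary instance effectively simulates $W$ at $(v,\Delta)$ with margin at least $c\Delta^2/H^2$. It has $O(n+m)$ more states than $\mathsf G$.*

*Proof.* **Step 1: a point where both endpoints matter.** Let $F(x,y)=\rho(\mathrm{Unif}[\min\{x,y\},y])$. This function is non-decreasing and 1-Lipschitz for the sup norm, and $\min\{x,y\}\leqslant F(x,y)\leqslant y$.

Put $g(y)=\inf_xF(x,y)$. For $x\leqslant y$ we have $F(x,y)\geqslant\max\{x,g(y)\}$, and the inequality is strict somewhere because $\rho$ is not extremal. Hence there are rationals $a_0\leqslant a_1-1$, $a_2>a_1$ and $c_0\in(0,1]$ with
$$F(a_1,a_2)\geqslant\max\{a_1,F(a_0,a_2)\}+3c_0 .$$
Define
$$\sigma=\frac{c_0}{a_2-a_1}\leqslant1,\qquad c_1=\frac{c_0}{2(a_1-a_0)},\qquad\bar F(x,y)=\sup_{u\geqslant0}F(x+\sigma u,y-u).$$
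We claim that for each $h\in(0,1]$ there is a point $(x,y)$ in the box $[a_0-1,a_1+c_0]\times[a_1+2c_0,a_2]$ with
$$F(x+h,y)-\bar F(x,y)\geqslant c_1h. \tag{5}$$

Let $\Gamma(t)=\bar F(t,a_2)$ and $\Gamma_0=F(a_1,a_2)-c_0\geqslant a_1+2c_0$. Then $\Gamma(a_1)\geqslant\Gamma_0+c_0$. For $t\leqslant a_0$ we have $\Gamma(t)\leqslant\Gamma_0$: the terms with $u\geqslant a_2-a_1$ are at most $a_1$, and the others are at most $F(a_0,a_2)+c_0$.

Move from $a_1$ down to the first point at or below $a_0$ in steps of size $h$. There are at most $2(a_1-a_0)/h$ steps, and $\max\{\Gamma,\Gamma_0\}$ drops by at least $c_0$ in total. So for some $t\in[a_0-1,a_1]$,
$$\Gamma(t+h)>\Gamma_0\qquad\text{and}\qquad\Gamma(t+h)-\Gamma(t)\geqslant c_1h .$$
Since $F(x,y)\leqslant y$, the supremum defining $\Gamma(t+h)$ is attained at some $u$ with $a_2-u\geqslant\Gamma_0$. The point $(x,y)=(t+\sigma u,a_2-u)$ lies in the box. It satisfies $F(x+h,y)=\Gamma(t+h)$ and $\bar F(x,y)\leqslant\Gamma(t)$, which proves (5).

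Now set
$$\eta=\frac{\Delta}{H+2},\qquad\lambda=\frac{c_0\eta}{4H},\qquad\kappa=\frac{\sigma\lambda}{33},\qquad h=\frac{\kappa\Delta}3,\qquad\varepsilon=\frac{c_1h}2 .$$
Each value of $F$ is the value of a one-coin instance. Both $F$ and $\bar F$ are 1-Lipschitz, and the supremum in $\bar F(x,y)$ may be restricted to $u\leqslant y-x$. Queries on a grid of mesh $\varepsilon/100$ therefore find a rational point $(x,y)$ in the box with
$$F(x+h,y)\geqslant\tau+\varepsilon,\qquad\tau:=\bar F(x,y),$$
and they also estimate $\tau$. Put $r_0=x+\kappa(2-v)/3$ and $D=y-r_0$. Note that $D\geqslant c_0/2\geqslant\kappa$.

**Step 2: the instance.** Let $\mathcal D$ be the law of a pair $(j,\ell)$, where $j$ is uniform in $[m]$ and $\ell$ is a uniform literal from the list of $A_j$.

1. Take a copy of $\mathsf G$ with rewards multiplied by $\kappa\gamma^{-4}$, and add coins $q_1,\dots,q_m$. All $p_i$ and $q_j$ are uniform on $[\eta,1-\eta]$. At outcome $o$ of $q_j$, an action *collect* pays $\kappa\gamma^{-5}o$ and stops.
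2. Each outcome state of these $n+m$ coins has an extra action *report*. It pays nothing and leads to a dedicated *escape coin*. Escape coins are uniform on $[0,1]$. Their outcome 1 pays the *prize* $\gamma^{-3}D$ and stops.
3. After a report at outcome $o$ of $q_j$, a failed escape pays $\kappa\gamma^{-3}(\theta_j(1-o)-1)$ and stops.
4. After a report at outcome $o$ of $p_i$, a failed escape pays $-\kappa\gamma^{-3}$. Then $(j,\ell)$ is drawn from $\mathcal D$ conditioned on $\ell\in\{p_i,1-p_i\}$. The process moves to $q_j$ if $\ell$ equals 1 at $p_i=o$. It stops otherwise, or if $p_i$ occurs in no literal.

The initial distribution has three equally likely branches. The *main branch* waits two periods, reaches its own escape coin, and enters $\mathsf G$ at time 4 if the escape fails. The first *audit* starts at the coin of $\ell$, for $(j,\ell)\sim\mathcal D$. The second audit starts at a uniformly chosen $q_j$. In an audit, the first decision occurs at time 1. After a report, the escape outcome is reached at time 3 and a possible outcome of $q_j$ at time 5.

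Finally, add $(1-\gamma)r_0$ to all rewards, which adds $r_0$ to the return. *Payoffs* below exclude this constant and are discounted to time 0.

**Step 3: proof of (a).** Let $W(\pi)\geqslant v+\Delta$. Consider the *obedient* policy that follows $\pi$ in the main branch, and in audits reports at time 1 and collects at time 5. When all escape parameters are 0, its expected payoff is
$$\frac\kappa3\big(R(\pi,p)+\Psi(p,q)-2\big),\qquad\Psi(p,q)=\frac1m\sum_{j=1}^m\big(q_jA_j(p)+(1-q_j)\theta_j\big). \tag{6}$$
Observe that $\min_{q\in[0,1]^m}\Psi(p,q)=\Phi(p)$.

A successful escape replaces a continuation worth at most $\kappa$ by $D\geqslant\kappa$. So for every kernel the return is at least $r_0+\kappa(v+\Delta-2)/3=x+h$. When all escape parameters are 1, the return is $r_0+D=y$. The objective is therefore at least $F(x+h,y)\geqslant\tau+\varepsilon$.

**Step 4: proof of (b).** Fix a $b$-bit policy $\pi'$ of $\mathsf M$. Say that it *disobeys* if it fails to report at time 1 of an audit. Define
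$$e=\sum_{s}\mu(s)\sum_{o\in\{0,1\}}\mathbb P(\pi'\text{ disobeys}\mid\text{start at }s,\text{ outcome }o),$$
where $s$ ranges over the initial coins of the audits. This number does not depend on the kernel. Under every kernel in the support, the probability of disobeying lies in $[\eta e,e]$.

From any history at time $t\geqslant1$ and after any action, rewards other than the prize have expected payoff at most $32\kappa$. Indeed, the copy of $\mathsf G$ is never re-entered after a report and contributes at most $\kappa\gamma^{-4}\leqslant16\kappa$. A collect action contributes at most $16\kappa$, and the other rewards are non-positive.

*The best case.* A prize at time 3 gives total payoff $D$. It is missed exactly when the policy disobeys or the escape resolved at time 3 fails, and nothing is paid before either event. A later prize is worth at most $\gamma D$. Conditional on either event, the expected payoff is thus at most
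$$\gamma D+32\kappa\leqslant D-\frac{c_0}{4H}.$$
Hence, for every kernel, the return is at most $y-\lambda e$.

*The worst case.* Set all escape parameters to 0. The total payoff following any report is then non-positive. Let $\pi$ be the policy of $\mathsf G$ obtained from the main branch of $\pi'$ by replacing report with a fixed ordinary action. It uses $b$ bits and agrees with $\pi'$ until the first report. Since rewards in $\mathsf G$ are non-negative, the main branch pays at most $\kappa R(\pi,p)$.

In an audit, collecting at time 5 is at least as good as reporting. Disobeying at time 1 pays at most $32\kappa$, whereas obeying pays at least $-\kappa$. So the expected payoff of $\pi'$ is at most (6) plus $33\kappa e$.

Take $(p,q)$ minimizing $R(\pi,p)+\Psi(p,q)$ over the unit cube. The minimum is $W(\pi)\leqslant v-\Delta$. By (2), projecting each coordinate onto $[\eta,1-\eta]$ increases it by at most $(H+2)\eta=\Delta$. Some kernel in the support therefore gives a return of at most
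$$r_0+\kappa(v-2)/3+33\kappa e=x+\sigma\lambda e .$$
Combining the two bounds, the objective of $\pi'$ is at most $F(x+\sigma\lambda e,\ y-\lambda e)\leqslant\bar F(x,y)=\tau$. □

## B Proofs for Section 3

For a graph on the coins with edge set $\mathcal E$, we use the penalty
$$\Phi_{\mathcal E}(p)=\frac1{2|\mathcal E|}\sum_{(i,j):\{i,j\}\in\mathcal E}\min\Big\{\frac{p_i+1-p_j}2,\frac12\Big\}=\frac12-\frac1{4|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}|p_i-p_j|. \tag{7}$$

### B.1 Memory

*Proof of Theorem 3.2 (i).* The support of $\nu$ is compact and sa-rectangular. Robust dynamic programming [12, 15, 20] gives a stationary deterministic policy that maximizes the essential infimum of the return over $\Pi_{\mathsf H}$. The same holds for the essential supremum, since choosing the action and its row jointly is an ordinary MDP with compact action sets. Every policy has objective at most $\max\{v^-,g(v^+)\}$, and one of these two policies attains it. □

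*Proof of Theorem 3.2 (ii).* We use a many-site version of the explore-then-exploit example in [4]. There are $n$ sites, and site $i$ has two coins $p_i,p_i'$. Each round lasts four periods. A hub leads to a uniformly random site, where the policy selects one of the two coins. The outcome $o$ pays $(1-\gamma^4)o$ and returns to the hub. Take $H=1000n$. If $o_k$ is the outcome in round $k$, then
$$R(\pi,p)=\gamma^3(1-\gamma^4)\sum_{k\geqslant0}\gamma^{4k}\,\mathbb E[o_k].$$

**A learning policy.** Let $\pi^\star$ toss $p_i$ at its first visit to site $i$. At later visits it tosses $p_i$ if that first outcome was 1, and $p_i'$ otherwise. Later visits have mean outcome $f_i=p_i^2+(1-p_i)p_i'$. There are at most $n$ first visits, so
$$R(\pi^\star,p)\geqslant\frac1n\sum_if_i-n(1-\gamma^4)-(1-\gamma^3)\geqslant\frac1n\sum_if_i-0.01. \tag{8}$$

**Policies with little memory.** Let the pairs $(p_i,p_i')$ be random and independent across sites, with all means equal to $1/2$. Fix a $b$-bit policy and a round $k$. Given the parameters and the memory $z$ at the hub, the mean of $o_k$ is
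$$\frac1n\sum_i\big(w_{z,i}\,p_i+(1-w_{z,i})\,p_i'\big)$$
for deterministic weights $w_{z,i}\in[0,1]$. For each fixed $z$, this variable has mean $1/2$ and is sub-Gaussian with variance proxy $1/(4n)$. The expected maximum over the $2^b$ values of $z$ is at most $1/2+\sqrt{b\ln2/(2n)}$. For $b\leqslant n/100$ we obtain
$$\mathbb E\,R(\pi,p)\leqslant0.56. \tag{9}$$

**The Bayesian score.** For fair bits, $\mathbb Ef_i=3/4$. Thus $B(\pi^\star)\geqslant0.74$, while policies with at most $n/100$ bits score at most $0.56$. If $\rho$ is not range-based, Proposition A.2 with $\Delta=0.09$ concludes.

**The worst-case score.** Divide the rewards by 4 and use (7) with the matching that joins $p_i$ to $p_i'$. In terms of the original return,
$$4W(\pi)=\min_p\Big\{R(\pi,p)+2-\frac1n\sum_i|p_i-p_i'|\Big\}.$$
We have $f_i+1-|p_i-p_i'|\geqslant3/4$. Indeed, the left side equals $1+p_i^2+p_i(1-p_i')$ when $p_i'\geqslant p_i$, and is at least $p_i^2-p_i+1$ otherwise. So (8) gives $4W(\pi^\star)\geqslant1.74$.

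For a policy with at most $n/100$ bits, apply (9) with each pair uniform on $\{(0,1),(1,0)\}$. This gives $4W(\pi)\leqslant1.56$. If $\rho$ is range-based, Proposition A.3 with $\Delta=0.09/4$ concludes. □

*Proof of Proposition 3.3.* Let $\pi$ be $\varepsilon/2$-optimal. For a history $\omega$, let $N(\omega)$ be the vector of counts of the $d$ uncertain transitions. The probability of $\omega$ is $w(\omega)\prod_iP_i^{N_i(\omega)}$, where $P_i$ are the uncertain probabilities and $w$ does not depend on them.

At time $t<T$, in state $s$ with counts $N$, play the $w$-weighted average of $\pi(\cdot\mid\omega)$ over histories with these values of $(t,s,N)$. Act arbitrarily when the total weight is zero or $t\geqslant T$. By induction, for every kernel and every $t<T$, the triple $(s_t,N_t,a_t)$ has the same law as under $\pi$. The two returns differ by at most $2C\gamma^T\leqslant\varepsilon/2$, and non-expansiveness concludes. □

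### B.2 Constant accuracy

*Proof of Theorem 3.4 (i).* By Propositions A.2 and A.3, it suffices to give an NP-hard constant gap for $B$ with polynomial $H$, and one for $W$ with constant $H$.

**The worst-case score.** Take $H=2$, zero rewards, one coin per vertex of a graph, and the penalty (7). The penalty is concave, so its minimum is attained at a binary vector. Every policy then has $W=1/2-\varphi/4$, where $\varphi$ is the largest fraction of edges in a cut. There are constants $\varphi_0<\varphi_1$ such that distinguishing $\varphi\leqslant\varphi_0$ from $\varphi\geqslant\varphi_1$ is NP-hard [10].

**The Bayesian score.** Given sets covering a universe of size $u$, it is NP-hard to distinguish whether $k$ of them form a cover or every cover has more than $100k$ sets [2].

Give each set $\lceil\log_2(100k)\rceil$ coins. In each four-period round, a hub pays $1-\gamma^4$ and leads to a uniformly random element. The policy must toss a coin of a set containing that element. Outcome 0 stops with probability $1/(10k)$. In all other cases the process returns to the hub. Let $T=100u^2$ and $H=400T$.

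Suppose that $k$ sets form a cover. Use only these sets, always tossing the first coin of the set that has not shown 0, if there is one. With probability at least $0.99$, each of them has a coin equal to 1. The expected total number of leading zeros in these sets is at most $k$. So the process stops with probability at most $0.11$, and $B\geqslant0.89$.

Suppose instead that every cover is large. All elements are drawn within $T$ rounds, except with probability at most $ue^{-100u}\leqslant0.01$. In that case, surviving $T$ rounds requires surviving the first tosses of $100k$ distinct coins. Each first toss stops the process with conditional probability $1/(20k)$, so this has probability at most $e^{-5}<0.01$. The first $T$ rounds pay at most $4T/H=0.01$. Hence $B\leqslant0.03$ for every policy. □

### B.3 Inverse-polynomial accuracy

*Proof of Theorem 3.4 (ii).* Consider a CNF formula with $m$ distinct non-empty clauses. Its $d$ variables are set in order, each either by a player or uniformly at random. It is PSPACE-hard to distinguish two cases:

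- *Yes*: some strategy always satisfies the formula.
- *No*: every strategy satisfies it with probability at most $1/2$.

This follows by applying the Cook–Levin reduction to the verifier of the public-coin, perfectly complete protocol in [17]. By Propositions A.2 and A.3, it suffices to obtain an inverse-polynomial gap for each score, with polynomial $H$.

**The worst-case score.** We use the hidden-clause construction of [16], with a penalty that makes the adversary choose a clause. There are $n=2d$ coins, one for each variable and truth value. The variables are set in order, and after each assignment the corresponding coin is tossed. Outcome 1 pays $1/(2nm)$ and stops. Outcome 0 proceeds to the next variable, or stops after the last one.

Let $\chi(\pi,p)$ be the probability of being paid. It is multi-affine in $p$ with values in $[0,1]$, hence 1-Lipschitz for $\|\cdot\|_1$. Payment occurs within $3d$ periods, so with $H=12dm$,
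$$\chi(\pi,p)-\frac1{4m}\leqslant2nm\,R(\pi,p)\leqslant\chi(\pi,p).$$

Let $p^j\in\{0,1\}^n$ indicate the assignments of single variables that satisfy clause $j$. Take $A_j(p)=\|p-p^j\|_1/n$ and $\theta_j=1/(2n)$. At most one $p^j$ lies at distance less than $1/2$ from $p$. Therefore
$$2nm\,\Phi(p)=m-1+\min\Big\{1,\ 2\min_j\|p-p^j\|_1\Big\}.$$

The behavior of $\pi$ along outcomes equal to 0 defines a strategy for the formula, and $\chi(\pi,p^j)$ is the probability that this strategy satisfies clause $j$. In the Yes case, some $\pi$ has $\chi(\pi,p)\geqslant1-\min_j\|p-p^j\|_1$ for all $p$, which gives $2nm\,W(\pi)\geqslant m-1/(4m)$. In the No case, every $\pi$ has a clause $j$ with $\chi(\pi,p^j)\leqslant1-1/(2m)$, which gives $2nm\,W(\pi)\leqslant m-1/(2m)$.

**The Bayesian score.** We borrow two ideas from [8]: an assignment is recorded by which uncertain transitions have been observed, and a possible large gain draws the policy along a path. We give the details because we need an inverse-polynomial gap.

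Each variable and truth value has a chain of $K=\lceil\log_2(16m)\rceil$ coins. The variables are set in order, and each assignment leads through its chain. At outcome $o$ of a chain coin, the policy may *quit*, which pays $o$ and stops, or *continue*, which pays $-1$.

Let $L=dK$. After the last chain comes one more coin, the *jackpot*. Its outcome 1 pays $J=2L+2$ and stops. Its outcome 0 starts an *exam*: a uniformly random clause is shown, and the policy moves to a coin of its choice in a chain whose assignment satisfies that clause. This is the same coin state as before, with the same subsequent actions. The first exam outcome occurs by time $T=3L+4$. Take $H=64mT(L+J)$.

Coin parameters are fair bits. Once the exam is reached, the jackpot is 0 forever. Continuing after the exam outcome then costs 1 and can later earn at most 1, so we may assume that the policy quits there. Discounting then changes the total reward by at most $T(L+J)/H=1/(64m)$.

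The undiscounted total is at most 1 after an early quit. It equals $L+2$ if the jackpot is won, and $-L+o$ after exam outcome $o$. The jackpot is independent of the history preceding it. Let $\chi$ be the probability, given that the jackpot is 0, of reaching the exam and seeing $o=1$. The expected undiscounted total is at most $1+\chi/2$, with equality for policies that never quit early.

In the Yes case, follow the winning strategy and, at the exam, select a coin already seen to be 1 whenever possible. Then $\chi\geqslant1-2^{-K}$, and the expected return is at least $3/2-3/(64m)$.

In the No case, complete the assignment with any strategy after an early quit. The coin parameters are independent of the randomly set variables, so the assignment violates some clause with probability at least $1/2$. If the exam shows a violated clause, all eligible coins are untossed and its outcome is fair. Hence $1-\chi\geqslant1/(4m)$, and the expected return is at most $3/2-7/(64m)$.

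To obtain a coin MDP, add 1 to all rewards, including the absorbing one. Move the unit reward of each coin state to its outcome states, multiplied by $1/\gamma$, and divide all rewards by $(J+3)H$. This changes returns by a fixed increasing affine map and keeps the gap inverse-polynomial. □

## C Proof of Theorem 4.1

For ess inf and ess sup, the policies given by dynamic programming in Appendix B.1 are uniformly optimal. For the expectation, an optimal policy exists from each initial state, because the objective is continuous on the compact product space $\Pi_{\mathsf H}$. A history-dependent policy can select among these according to $s_0$. It is uniformly optimal by linearity in $\mu$. We now assume (i) and prove (ii).

**Step 1: additivity and homogeneity.** Let $\tilde X_1,\tilde X_2\in L_c^\infty$ be independent, and put
$$f(z,k)=\rho(z_1\tilde X_1+z_2\tilde X_2+k),\qquad z\in\mathbb R_+^2,\ k\in\mathbb R .$$
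This function is Lipschitz, hence differentiable almost everywhere. We compare its derivatives at different points by varying a reward, in the spirit of Lemma A.1 in [4].

Fix $K>0$ and $c\in\mathbb R$, and take $\gamma=1/2$. Build four states with values $K\tilde X_1$, $K\tilde X_2$, $K$ and $-K$. The first two are coins whose parameters are affine rescalings of $\tilde X_i$. Add a decision state from which the policy either moves to the first of these states or stops with reward $Kc/2$. Let $t$ be the probability of moving.

Whenever $\lambda\geqslant0$ and $z_1+z_2+|k|+2\lambda\leqslant K$, a suitable initial distribution gives the return
$$z_1\tilde X_1+z_2\tilde X_2+k+\lambda\big(t\tilde X_1+(1-t)c\big).$$
A uniformly optimal policy provides one value $t^\star$ that is optimal for all these distributions. Let $\lambda\downarrow0$ at an interior point where $f$ is differentiable. We find that $t^\star$ maximizes $t\,(\partial_1f-c\,\partial_kf)$ over $[0,1]$. Since $K$ is arbitrary, $\partial_1f-c\,\partial_kf$ cannot be positive at one point of differentiability and negative at another.

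This holds for every $c$, so $\partial_1f/\partial_kf$ equals a constant $u_1$ wherever $\partial_kf>0$. Monotonicity gives $\partial_kf\geqslant 0$ and $|\partial_1f|\leqslant\|\tilde X_1\|_\infty\,\partial_kf$. Thus $\partial_1f=u_1\partial_kf$ almost everywhere. Likewise, $\partial_2f=u_2\partial_kf$ for a constant $u_2$.

The Lipschitz function $(z,k)\mapsto f(z,k-u^\top z)$ therefore does not depend on $z$, and it equals $f(0,k)=k$. Hence
$$\rho(z_1\tilde X_1+z_2\tilde X_2+k)=z_1\rho(\tilde X_1)+z_2\rho(\tilde X_2)+k. \tag{10}$$

**Step 2: representation.** This step follows [3]. For any bounded $\tilde X$, let $\tilde U\in L_c^\infty$ be independent of $\tilde X$, with support longer than the range of $\tilde X$. Define $\bar\rho(\tilde X)=\rho(\tilde X+\tilde U)-\rho(\tilde U)$. By (10), this does not depend on $\tilde U$. It extends $\rho$ to a functional that is law-invariant, normalized, monotone for $\leqslant_{st}$, additive over independent variables, and positively homogeneous.

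Theorem 1 in [14] states that a functional on bounded variables with the first four properties has the form
$$\bar\rho(\tilde X)=\int_{[-\infty,\infty]}\frac1a\log\mathbb E\big[e^{a\tilde X}\big]\,m(da)$$
for a unique probability measure $m$. At $a=-\infty,0,\infty$, the integrand is read as $\operatorname{ess\,inf}\tilde X$, $\mathbb E\tilde X$ and $\operatorname{ess\,sup}\tilde X$. Homogeneity and uniqueness make $m$ invariant under dilations, so it is carried by these three points. Therefore
$$\rho=\alpha\operatorname{ess\,inf}+\beta\,\mathbb E+\delta\operatorname{ess\,sup},\qquad\alpha,\beta,\delta\geqslant0,\quad\alpha+\beta+\delta=1 .$$

**Step 3: excluding mixtures.** Let $p\sim\mathrm{Unif}[1/3,2/3]$, $q\sim\mathrm{Unif}[0,1]$ and $\tilde Y\in L_c^\infty$ be independent, and let $w,k\in\mathbb R$. The payoffs below are discounted to time 0.

The state $s_2$ is the coin $q$. Its outcome 0 pays $k$ and stops, and its outcome 1 leads to the coin $p$. The state $s_1$ leads to the coin $p$ after the same delay. Outcome 0 of $p$ pays $w$ and stops. At outcome 1, the policy either stops with payoff 0 or takes a coin of value $\tilde Y$.

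Let $t_i$ be the probability of taking that coin after starting at $s_i$, and put $Z(t)=tp\tilde Y+(1-p)w$. The returns from $s_1$ and $s_2$ are
$$Z(t_1)\qquad\text{and}\qquad qZ(t_2)+(1-q)k .$$
Let $\bar\mu$ be uniform on $\{s_1,s_2\}$, and define
$$\psi(t)=\max\{(2+2t)/3,\ (1+4t)/3\}.$$
Its slope is $2/3$ on $[0,1/2]$ and $4/3$ on $[1/2,1]$. Objectives below are written up to additive constants.

*Case $0<\alpha<1$.* Take $w=-1$, $\tilde Y\sim\mathrm{Unif}[-2,y]$ and $k=y$, where $y>0$ solves $\beta(y-2)/4+2\delta y/3=\alpha$. Then $Z(t)\leqslant k$, and
$$\operatorname{ess\,inf}Z(t)=-\psi(t),\qquad\mathbb EZ(t)=\frac{t(y-2)}4-\frac12,\qquad\operatorname{ess\,sup}Z(t)=\frac{2ty-1}3 .$$
From $s_1$, the objective is $\alpha(t_1-\psi(t_1))$, whose only maximizer is $t_1=1/2$. From $s_2$, it is $-\alpha\psi(t_2)+\beta t_2(y-2)/8$. Since $\beta(y-2)/8\leqslant\alpha/2$, its only maximizer is $t_2=0$.

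Now start from $\bar\mu$ with $t_2=0$. The infimum is attained at $q=1$, where the return is $Z(t_1/2)$, and the supremum is attained at $q=0$. Twice the objective is $\alpha(t_1-2\psi(t_1/2))$, which has slope $\alpha/3$ on $[0,1]$. So $t_1=1/2$ is not optimal for $\bar\mu$, contradicting (i).

*Case $\alpha=0$ and $0<\delta<1$.* Take $w=1$, $\tilde Y\sim\mathrm{Unif}[-y,2]$ and $k=-y$, where $\beta(y-2)/4=3\delta/2$. Then $Z(t)\geqslant k$ and $\operatorname{ess\,sup}Z(t)=\psi(t)$.

From $s_1$, the objective $\delta(\psi(t_1)-3t_1/2)$ is strictly decreasing, which forces $t_1=0$. From $s_2$, the objective $\delta(\psi(t_2)-3t_2/4)$ is convex and is larger at 1 than at 0, which forces $t_2=1$. From $\bar\mu$ with $t_1=0$, twice the objective is $\delta(2\psi(t_2/2)-3t_2/4)$, which has slope $-\delta/12$. So $t_2=1$ is not optimal for $\bar\mu$, again contradicting (i).

Hence one of $\alpha,\beta,\delta$ equals 1, which proves (ii). □
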